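\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\arabic{section}.\arabic{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ep}{\varepsilon}
\newcommand{\C}{\mathcal C}
\newcommand{\OO}{\mathcal O}

\begin{document}

\title{Sharp Lyapunov-Type Theorems for Linear Discrete Time-Varying
Stochastic Systems under Nonuniform Detectability with Monotone Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much uniformity the Lyapunov theorem needs for
linear discrete time-varying systems with multiplicative noise. The known
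theorem assumes uniform detectability, bounded coefficients and a bounded
solution $P_k\ge0$ of the generalized Lyapunov equation. We replace its five
constants by arbitrary monotone sequences: a window length $L_k$, a
contraction margin $\delta_k$, an output level $\ep_k$, a one-step growth
bound $e^{\mu_k}$, and a bound $\|P_k\|=O(p_k)$. When
$D_k=\mu_kL_k+\ln(1/\ep_k)$ is unbounded, all systems obeying these bounds
are asymptotically stable in mean square if and only if
$D_k^{-1}\sum_{j<k}\delta_j\ep_j/(\mu_jL_jp_j)\to\infty$. When $D_k$ is
bounded, the exact condition is $\sum_k\delta_k=\infty$. For constant bounds
with $\|P_k\|\le p$ and $p\ge6$, the worst exponential decay rate is found up
to an absolute factor. Moreover, two Lyapunov-type theorems are obtained for
nonperiodic exactly detectable systems with bounded coefficients whose
unobservable states decay uniformly in the initial time. One assumes a
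lower bound on the positive eigenvalues of the observability Gramian, and the
other assumes uniformly recurrent coefficients.
\end{abstract}

\section{Introduction}

Detectability allows stability to be deduced from a Lyapunov equation whose
forcing term is only semidefinite. We study this implication for the linear
discrete time-varying stochastic system
\begin{equation}\label{sys}
x_{k+1}=F_kx_k+G_kx_kw_k,\qquad y_k=H_kx_k,\qquad k\ge0,
\end{equation}
and its generalized Lyapunov equation (GLE)
\begin{equation}\label{gle}
P_k=F_k^TP_{k+1}F_k+G_k^TP_{k+1}G_k+H_k^TH_k .
\end{equation}
Anderson and Moore \cite{AM} introduced uniform detectability and proved the
corresponding Lyapunov theorem for $G_k=0$. Zhang, Zheng and Chen
\cite[Theorem 2.2.2]{ZZC} extended it to \eqref{sys}: if the system is
uniformly detectable, $F_k,G_k$ are bounded, and \eqref{gle} has a bounded
solution $P_k\ge0$, then the system is exponentially stable in mean square.
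Under exact detectability they treated periodic systems and left the general
case open.

Criteria based on stochastic detectability or uniform observability can be
found in \cite{DMS}. Popov--Belevitch--Hautus tests for exact detectability
were developed in \cite{DA,DCPA}, and \cite{DA} contains a stability
criterion for periodic systems. For deterministic systems, observability
with exponentially nonuniform bounds was studied in \cite{HM}, and
output-to-state estimates in Banach spaces in \cite{CMW}.

The closest work on degenerating bounds concerns the gradient algorithms of
adaptive identification. For these, convergence without persistent excitation
was studied in \cite{AS,BO}, and the worst decay rate under persistent
excitation in \cite{CMP}. There the squared norm of the state is itself a
Lyapunov function. A solution of \eqref{gle}, in contrast, may be singular or
nearly so, and the state may become large while $E[x_k^TP_kx_k]$ decreases.
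We shall see that this changes the stability threshold. We ask when a
criterion is valid for every system satisfying prescribed bounds. A question
of this kind, for Lyapunov functions lying between two comparison functions,
was recently answered in \cite{GTQ}.

Firstly, we let all the constants in the theorem of \cite{ZZC} deteriorate
monotonically with time. Theorem~\ref{thm:est} gives a decay estimate with
absolute constants. Theorem~\ref{thm:iff}, our main result, identifies exactly
the monotone bounds that guarantee asymptotic stability in mean square. For
instance, if the other bounds stay constant, any one of the following is
allowed:
\begin{itemize}
\item windows of length $o(\sqrt k)$;
\item coefficients of size $e^{o(\sqrt k)}$;
\item an output level $\ep_k$ with $k\ep_k\to0^{-1}:=\infty$.
\end{itemize}
Each statement fails at its borderline order. The estimate is also an
improvement under the original hypotheses. The proof in \cite{ZZC} gives a
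decay rate that is in general exponentially small in the window length. Ours
is inversely proportional to that length, which is the optimal order
(Corollary~\ref{cor:rate}). To our knowledge, these results are new even for
$G_k=0$.

Secondly, we address the question of \cite{ZZC} on exact detectability.
Suppose that the coefficients and $P_k$ are bounded and that the unobservable
states decay with constants independent of the initial time. Under
$\mathcal K^N$-exact detectability, asymptotic stability holds if the least
positive eigenvalue $\sigma_k$ of the Gramian satisfies $k\sigma_k\to\infty$.
It can fail for $\sigma_k=1/(k+1)$ (Theorem~\ref{thm:KN}). For uniformly
recurrent coefficients, including almost periodic ones,
$\mathcal K^\infty$-exact detectability gives exponential stability with no
condition on $\sigma_k$ (Theorem~\ref{thm:rec}).

Section~\ref{sec:non} proves the decay estimate and the exact criterion.
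Section~\ref{sec:exact} applies them to exact detectability.
Section~\ref{sec:com} contains further comments, and Section~\ref{sec:con}
concludes.

\textit{Notation:} The coefficients in \eqref{sys} are deterministic real
matrices, and $x_k$ takes values in $\mathcal R^n$. The $w_k$ are independent
real random variables with $Ew_k=0$ and $Ew_k^2=1$. A trajectory may start at
any time $k$ from any square integrable, $\sigma(w_0,\dots,w_{k-1})$-measurable
state. Norms are Euclidean, and symmetric matrices are ordered as quadratic
forms. The system is \emph{asymptotically stable in mean square} (ASMS) if
$E\|x_l\|^2\to0$ along every trajectory. It is \emph{exponentially stable in
mean square} (ESMS) if there are $\beta\ge1$ and $\lambda\in(0,1)$ such that
$E\|x_l\|^2\le\beta\lambda^{l-k}E\|x_k\|^2$ for all trajectories and all
$l\ge k$.

\section{Nonuniform Detectability and Related Lyapunov-Type Theorems}
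\label{sec:non}

We first define the classes of systems to be considered and prove two lemmas.
We then derive the decay estimate and show that the resulting stability
condition is exact.

\subsection{Nonuniform Detectability}

\begin{definition}\label{def:det}
Let $L_k\ge1$ be integers, $\delta_k\in(0,\frac12]$ and $\ep_k\in(0,1]$.
System \eqref{sys} is \emph{$(L,\delta,\ep)$-detectable} if, for every $k$ and
every state $x_k$, at least one of the following holds:
\begin{align}
\min_{1\le i\le L_k}E\|x_{k+i}\|^2&\le(1-\delta_k)E\|x_k\|^2,\label{detA}\\
\sum_{i=k}^{k+L_k-1}E\|y_i\|^2&\ge\ep_kE\|x_k\|^2.\label{detB}
\end{align}
\end{definition}

\begin{remark}\label{rem:ud}
Uniform detectability \cite[Definition 2.2]{ZZC} requires integers
$s,t\ge0$ and constants $0\le d<1$, $b>0$ such that
$E\|x_{k+t}\|^2\ge d^2E\|x_k\|^2$ implies
$\sum_{i=k}^{k+s}E\|y_i\|^2\ge b^2E\|x_k\|^2$. It implies
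Definition~\ref{def:det} with the constants $L=\max\{t,s+1\}$,
$\delta=\min\{\frac12,1-d^2\}$ and $\ep=\min\{1,b^2\}$.
\end{remark}

\begin{definition}\label{def:class}
A \emph{profile} $\Pi=(L,\delta,\ep,\mu,p)$ consists of nondecreasing
sequences $L_k,\mu_k,p_k\ge1$, with $L_k$ an integer, and nonincreasing
sequences $\delta_k\in(0,\frac12]$, $\ep_k\in(0,1]$. For $K\ge1$, let
$\C_K(\Pi)$ be the class of $(L,\delta,\ep)$-detectable systems, of any
dimension, such that
\[
F_k^TF_k+G_k^TG_k\le e^{\mu_k}I
\]
and \eqref{gle} has a solution with $0\le P_k\le Kp_kI$ for all $k$. Put
$\C(\Pi)=\bigcup_{K\ge1}\C_K(\Pi)$.
\end{definition}

With a profile we associate
\begin{equation}\label{SD}
r_k=\frac{\delta_k\ep_k}{\mu_kp_k},\qquad
S_k=\sum_{j=0}^{k-1}\frac{r_j}{L_j},\qquad
D_k=\mu_kL_k+\ln\frac1{\ep_k}.
\end{equation}
The sequence $r_k\le\frac12$ is nonincreasing, and $D_k\ge1$ is
nondecreasing.

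For the rest of this subsection, fix a system in $\C_1(\Pi)$ and a trajectory
starting at time $k$. Put $a_j=E\|x_j\|^2$ and $v_j=E[x_j^TP_jx_j]$. Since
$w_j$ is independent of $x_j$, \eqref{gle} gives $v_j-v_{j+1}=E\|y_j\|^2$.
Thus, for $j\ge k$,
\begin{gather}
a_{j+1}\le e^{\mu_j}a_j,\qquad 0\le v_{j+1}\le v_j\le p_ja_j,\label{sc1}\\
\min_{1\le i\le L_j}a_{j+i}\le(1-\delta_j)a_j
\quad\text{or}\quad v_j-v_{j+L_j}\ge\ep_ja_j.\label{sc2}
\end{gather}
Divide time into blocks $I_m$ by
\begin{equation}\label{blocks}
T_0=k,\qquad T_{m+1}=T_m+L_{T_m},\qquad I_m=\{T_m,\dots,T_{m+1}-1\}.
\end{equation}
An argument in parentheses denotes the value at the start of a block, so that
$L(m)=L_{T_m}$, $r(m)=r_{T_m}$, and so on. Monotonicity of $L$ gives
\begin{equation}\label{next}
j\in I_m\ \Longrightarrow\ j+L_j\in I_{m+1}.
\end{equation}
Set $\alpha_m=\min_{j\in I_m}a_j$ and $V_m=v_{T_m}$. Minima over a window are
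also used in \cite[Lemma 2.3]{ZZC}, where they are applied to a coercive
Lyapunov function. Applying \eqref{sc1} at a minimizing index, we get
\begin{equation}\label{floor}
V_{m+1}\le p(m+1)\alpha_m .
\end{equation}

The next lemma compares successive minima using only one step of growth,
however long the blocks are.

\begin{lemma}\label{lem:alt}
For every $m\ge0$, at least one of the following holds:
\begin{itemize}
\item[(A)] $\alpha_{m+1}\le(1-\delta(m+1))\alpha_m$;
\item[(B)] there is $j\in I_m$ with $\alpha_{m+1}\le e^{\mu(m+1)}a_j$ and
$\ep(m+1)a_j\le v_j-V_{m+2}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
If (A) fails, some $j\in I_m$ satisfies $(1-\delta(m+1))a_j<\alpha_{m+1}$.
Take the largest such $j$. By this choice and the definition of
$\alpha_{m+1}$,
\[
a_i\ge\alpha_{m+1}>(1-\delta_j)a_j\qquad\text{for } j<i<T_{m+2}.
\]
By \eqref{next}, the first alternative in \eqref{sc2} fails at $j$. Hence
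$\ep_ja_j\le v_j-v_{j+L_j}\le v_j-V_{m+2}$. Also
$\alpha_{m+1}\le a_{j+1}\le e^{\mu_j}a_j$. Monotonicity of $\ep$ and $\mu$
now gives (B).
\end{IEEEproof}

\begin{lemma}\label{lem:V}
Put $B=p_ka_k$ and $R_m=\sum_{i=0}^mr(i)$. Then
\[
V_m\le B\,e^{(2-R_m)/6}\qquad\text{for all }m\ge0 .
\]
\end{lemma}

\begin{IEEEproof}
Since $V_m\le B$ and $R_1\le1$, we may assume $m\ge2$ and $V_m>0$. For
$1\le i\le m$ define
\[
h_i=\ln\frac{p(i)\alpha_{i-1}}{V_i},\qquad
\theta_i=\frac{\ep(i)}{\mu(i)p(i)},\qquad
\pi_i=\ln\frac{p(i)}{p(i-1)} .
\]
By \eqref{floor}, $h_i$ is well defined and nonnegative. The numbers
$\theta_i\le1$ are nonincreasing. For $1\le i<m$ put
$\ell_i=\ln(V_{i-1}/V_{i+1})$. We claim that
\begin{equation}\label{key}
h_{i+1}\le h_i+\pi_{i+1}-\delta(i)+3\ell_i/\theta_i .
\end{equation}

Apply Lemma~\ref{lem:alt} to the block $I_{i-1}$. In case (A),
\[
h_{i+1}\le h_i+\pi_{i+1}-\delta(i)+\ln(V_i/V_{i+1}),
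\]
which implies \eqref{key}. In case (B), let $j\in I_{i-1}$ be the index
provided, and put
\[
\ell=\ln(v_j/V_{i+1})\le\ell_i,\qquad z=p(i)\ell/\ep(i).
\]
Then $\ep(i)a_j\le v_j(1-e^{-\ell})\le\ell v_j$. Together with \eqref{sc1},
this gives $0<v_j\le p(i)a_j\le zv_j$. In particular $z\ge1$. Since
$\ell\le z$, $\ln z\le z-1$ and $\mu(i)\ge1$, we obtain
\[
h_{i+1}-\pi_{i+1}=\ln\frac{p(i)\alpha_i}{V_{i+1}}
\le\mu(i)+\ln z+\ell\le3\mu(i)z-1=\frac{3\ell}{\theta_i}-1 .
\]
As $h_i\ge0$ and $\delta(i)\le1$, \eqref{key} holds in this case too.

Multiply \eqref{key} by $\theta_{i+1}$. Using $\theta_{i+1}\le\theta_i$ and
$r(i+1)\le\theta_{i+1}\delta(i)$, we find
\[
r(i+1)\le\theta_ih_i-\theta_{i+1}h_{i+1}+\theta_{i+1}\pi_{i+1}+3\ell_i .
\]
Sum over $1\le i<m$. Because $h_1\le\pi_1+\ln(B/V_1)$ and $r(0)+r(1)\le1$,
\[
R_m-1\le\sum_{i=1}^m\theta_i\pi_i
+\ln\frac B{V_1}+3\ln\frac{V_1}{V_m}+3\ln\frac{V_0}{V_{m-1}}
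\le\sum_{i=1}^m\theta_i\pi_i+6\ln\frac B{V_m}.
\]
Finally, $\theta_i\pi_i\le\pi_i/p(i)\le1/p(i-1)-1/p(i)$. The remaining sum is
therefore at most $1$, and the lemma follows.
\end{IEEEproof}

\subsection{A Lyapunov-Type Theorem under Nonuniform Detectability}

\begin{theorem}[Lyapunov-Type Theorem]\label{thm:est}
Let $\Pi$ be a profile and let system \eqref{sys} belong to $\C_K(\Pi)$, with
$P_k$ as in Definition~\ref{def:class}. Then, for every trajectory and all
$l\ge k$,
\begin{align}
E[x_l^TP_lx_l]&\le2Kp_k\exp\Big(-\frac{S_l-S_k}{6K}\Big)E\|x_k\|^2,
\label{estV}\\
E\|x_l\|^2&\le\frac{2Kp_k}{\ep_l}
\exp\Big(2\mu_lL_l-\frac{S_l-S_k}{6K}\Big)E\|x_k\|^2.\label{estX}
\end{align}
\end{theorem}

\begin{IEEEproof}
Replacing $p$ by $Kp$, we may take $K=1$. By monotonicity,
\begin{equation}\label{blocksum}
\sum_{j\in I_i}\frac{r_j}{L_j}\le r(i)\le\frac12 .
\end{equation}
Hence $S_l-S_k\le R_m$ for $l\in I_m$. Since $v_l\le V_m$ and $e^{1/3}<2$,
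Lemma~\ref{lem:V} gives \eqref{estV}.

Next we show by induction that
\[
\alpha_m\le Z_m:=\frac{e^{\mu(m)}}{\ep(m)}\,B\,e^{(3-R_m)/6}.
\]
Clearly $\alpha_0\le B\le Z_0$. In case (A) of Lemma~\ref{lem:alt}, the
inequality $r\le\delta$ yields $\alpha_{m+1}\le e^{-r(m+1)}Z_m\le Z_{m+1}$.
In case (B),
\[
\alpha_{m+1}\le\frac{e^{\mu(m+1)}}{\ep(m+1)}V_m\le Z_{m+1},
\]
by Lemma~\ref{lem:V} and $2-R_m\le3-R_{m+1}$.

Let $l\in I_m$ with $m\ge1$. Every index of $I_{m-1}$ lies at most $2L_l-1$
steps before $l$. Therefore
\[
a_l\le e^{\mu_l(2L_l-1)}\alpha_{m-1}
\le\ep_l^{-1}e^{2\mu_lL_l}B\,e^{(3-R_{m-1})/6}.
\]
Now $R_{m-1}\ge S_l-S_k-\frac12$ and $e^{7/12}<2$, which proves \eqref{estX}.
For $l\in I_0$, \eqref{estX} follows from $a_l\le e^{\mu_lL_l}a_k$ and
$S_l-S_k\le\frac12$.
\end{IEEEproof}

\begin{remark}
For a constant profile, \eqref{estX} says that the system is ESMS with rate
$\delta\ep/(6K\mu Lp)$. By Remark~\ref{rem:ud}, this contains
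\cite[Theorem 2.2.2]{ZZC}. The proof there adds to $P_k$ a multiple of the
identity of order $b^2(2M^2)^{-s-1}$, where $M\ge1$ bounds $\|F_k\|$ and
$\|G_k\|$. Its decay rate contains that factor.
\end{remark}

\subsection{A Necessary and Sufficient Condition}

To prove necessity we construct scalar systems with prescribed second
moments. Fix a profile and $K\ge6$, and use the blocks \eqref{blocks} with
$T_0=0$. Each block will be labelled \emph{active} or \emph{silent}. We shall
choose positive numbers $a_k$ and $V_m$ which, with $\alpha_m=a_{T_m}$,
satisfy the following conditions.
\begin{itemize}
\item[(C1)] $a_{k+1}\le e^{\mu_k}a_k$ for all $k$, and $a_k\ge\alpha_m$ on
$I_m$. Moreover, $a_k=\alpha_m$ on $I_m$ whenever $I_m$ is active or $I_{m-1}$
is silent.
\item[(C2)] If $I_m$ is active, then $V_{m+1}=V_m-\ep(m)\alpha_m$. If $I_m$ is
silent, then $V_{m+1}=V_m$ and $\alpha_{m+1}\le e^{-2\delta(m)}\alpha_m$.
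\item[(C3)] $V_m\le Kp(m)\alpha_m$.
\end{itemize}

\begin{lemma}\label{lem:real}
If (C1)--(C3) hold, there is a scalar system in $\C_K(\Pi)$ with $|H_k|\le1$,
$P_k>0$, and $Ex_l^2=(a_l/a_k)Ex_k^2$ for all $l\ge k$.
\end{lemma}

\begin{IEEEproof}
Choose any $F_k,G_k$ with $F_k^2+G_k^2=a_{k+1}/a_k$. Put $H_k^2=\ep(m)$ if $k$
is the last index of an active block $I_m$, and $H_k=0$ otherwise. Put
$P_k=V_m/a_k$ for $k\in I_m$. Then (C1) and (C2) give \eqref{gle} and the
growth bound, and (C3) gives $P_k\le Kp_k$.

Let $k\in I_m$. If $I_m$ is active, its last index lies in $[k,k+L_k-1]$ by
\eqref{next}. Since $a$ is constant on $I_m$ and $\ep(m)\ge\ep_k$,
\eqref{detB} holds. If $I_m$ is silent, then
\[
a_{k+L_k}=\alpha_{m+1}\le e^{-2\delta(m)}\alpha_m<(1-\delta_k)a_k,
\]
because $e^{-2t}<1-t$ for $0<t\le\frac12$. Thus \eqref{detA} holds.
\end{IEEEproof}

The following rule makes $V_m$ decrease slowly. A \emph{regular phase} starts
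at a block $m_0$, with a given $V_{m_0}>0$ and with $u_{m_0}=0$. On each of
its blocks, $a_k$ has the constant value
\[
\alpha_m=\frac{e^{u_m}V_m}{Kp(m)} .
\]
If $u_m\ge2\delta(m)$, the block is silent and $u_{m+1}=u_m-2\delta(m)$.
Otherwise it is active and $u_{m+1}=\mu(m)$. In both cases $V_{m+1}$ is
defined by (C2).

\begin{lemma}\label{lem:reg}
A regular phase, continued indefinitely, satisfies (C1)--(C3) from $m_0$ on,
and
\begin{equation}\label{low}
V_m\ge\frac{V_{m_0}}2
\exp\Big(-\frac{12}K\big[S(m)+\ln(\mu(m)L(m))\big]\Big),\qquad m\ge m_0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Always $u_m\ge0$. On an active block $u_m<1$, so, since $K\ge6$,
\begin{equation}\label{loss}
\frac{V_{m+1}}{V_m}\ge1-\frac{3\ep(m)}{Kp(m)}
\ge\exp\Big(-\frac{6\ep(m)}{Kp(m)}\Big).
\end{equation}
Hence all $V_m$ are positive and (C3) holds. The ratio
$\alpha_{m+1}/\alpha_m$ is at most $e^{u_{m+1}-u_m}$, which gives (C1) and
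(C2).

The block $m_0$ is active, and $V_{m_0+1}\ge V_{m_0}/2$. Let $i<i'$ be
consecutive active blocks. Since $u_{i+1}=\mu(i)$ and $u_{i'}<2\delta(i')$,
we have $2\sum_{i<j\le i'}\delta(j)>\mu(i)$. By monotonicity,
\[
2\sum_{i<j\le i'}r(j)\ge\frac{\ep(i')}{p(i')}\cdot\frac{\mu(i)}{\mu(i')} .
\]
Using $\ep/p\le1$ and $1-t\le\ln(1/t)$, we deduce
\[
\frac{\ep(i')}{p(i')}\le2\sum_{i<j\le i'}r(j)+\ln\frac{\mu(i')}{\mu(i)} .
\]
Multiplying \eqref{loss} over the active blocks strictly between $m_0$ and
$m$ therefore gives
\begin{equation}\label{low0}
V_m\ge\frac{V_{m_0}}2
\exp\Big(-\frac6K\Big[2\sum_{j=1}^mr(j)+\ln\mu(m)\Big]\Big).
\end{equation}
Similarly, $S(j)-S(j-1)\ge r(j)L(j-1)/L(j)$, whence
\[
r(j)\le S(j)-S(j-1)+\ln\frac{L(j)}{L(j-1)} .
\]
Thus $\sum_{j=1}^mr(j)\le S(m)+\ln L(m)$, and \eqref{low} follows from
\eqref{low0}.
\end{IEEEproof}

\begin{theorem}[Main Theorem]\label{thm:iff}
Let $\Pi$ be a profile, with $S_k,D_k$ as in \eqref{SD}.
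\begin{itemize}
\item[(i)] Suppose $D_k\to\infty$. Every system in $\C(\Pi)$ is ASMS if and
only if
\begin{equation}\label{crit}
\frac{S_k}{D_k}
=\frac1{\mu_kL_k+\ln(1/\ep_k)}\sum_{j<k}\frac{\delta_j\ep_j}{\mu_jL_jp_j}
\longrightarrow\infty .
\end{equation}
If \eqref{crit} fails, $\C(\Pi)$ contains a scalar system with $|H_k|\le1$ and
$P_k>0$ such that $\sup_kEx_k^2=\infty$ for every $x_0\ne0$.
\item[(ii)] Suppose $D_k$ is bounded. Every system in $\C(\Pi)$ is ASMS if and
only if $\sum_k\delta_k=\infty$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
\emph{Sufficiency in (i).} This follows from \eqref{estX}, because
$\ep_l^{-1}e^{2\mu_lL_l}\le e^{2D_l}$.

\emph{Necessity in (i).} Suppose that $S_k\le AD_k$ for some $A>0$ and
infinitely many $k$. If such a $k$ lies in $I_{m-1}$, then \eqref{blocksum}
gives $S(m)\le S_k+\frac12\le(A+1)D(m)$. Also $\ln(\mu(m)L(m))\le D(m)$. Take
$K=24(A+2)$. By \eqref{low}, every indefinitely continued regular phase
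satisfies
\begin{equation}\label{often}
V_m\ge\tfrac12V_{m_0}e^{-D(m)/2}\qquad\text{for infinitely many }m .
\end{equation}

We alternate regular phases with excursions, the $q$th excursion reaching
height $q$. Start the first regular phase at $m_0=0$ with $V_0=1$. Interrupt
the $q$th regular phase at its first block $m$ for which
\begin{equation}\label{trigger}
V_m\ge12q\,e^{-D(m)} .
\end{equation}
Such a block exists by \eqref{often}, since $D(m)\to\infty$. The number $V_m$
depends only on earlier blocks. Redefine $\alpha_m=V_m/(Kp(m))$. This does
not increase $\alpha_m$, so the conditions linking $I_{m-1}$ to $I_m$ remain
valid.

Let $s\ge0$ be the least integer with $e^s\alpha_m\ge qe^{-\mu(m)L(m)}$. Make
the blocks $m,\dots,m+s$ active, with constant values
$\alpha_{m+i}=e^i\alpha_m$. Make the block $m'=m+s+1$ silent, with
\[
a_{T_{m'}+i}=\alpha_{m+s}\,e^{(i+1)\mu(m)},\qquad0\le i<L(m').
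\]
The last of these values is at least $q$. Define $V$ by (C2), and start the
next regular phase at the block $m'+1$.

We check (C1)--(C3) during the excursion. Minimality of $s$ gives
$\alpha_{m+s}\le\max\{\alpha_m,\,qe^{1-\mu(m)L(m)}\}$. By \eqref{trigger},
the total decrease of $V$ is at most
\[
2\ep(m)\alpha_{m+s}\le\max\{2V_m/K,\ 2qe^{1-D(m)}\}\le V_m/2 .
\]
So $V$ stays positive. Throughout the excursion, $a_k\ge\alpha_m$ and
$V\le V_m=Kp(m)\alpha_m$, which gives (C3). Each step multiplies $a_k$ by at
most $e^{\mu(m)}$. The only possibly nonconstant block is $I_{m'}$, which is
silent and follows an active block. Thus (C1) holds. Finally,
\[
\alpha_{m'+1}=\frac{V_{m'+1}}{Kp(m'+1)}\le\alpha_m\le e^{-1}\alpha_{m'}
\le e^{-2\delta(m')}\alpha_{m'},
\]
which is the remaining requirement in (C2).

Repeating this for $q=1,2,\dots$ defines sequences satisfying (C1)--(C3) with
$\sup_ka_k=\infty$. Lemma~\ref{lem:real} provides the required system.

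\emph{Proof of (ii).} Here $L_k$, $\mu_k$ and $1/\ep_k$ are bounded. Suppose
$\sum_k\delta_k=\infty$, and take a trajectory of a system in $\C_K(\Pi)$.
Lemma~\ref{lem:alt}, with $p$ replaced by $Kp$, gives a constant $C$ such that
\[
\alpha_{m+1}\le\max\{(1-\delta(m+1))\alpha_m,\ C(V_m-V_{m+2})\}.
\]
Since $V_m$ converges, the second term is eventually below any given
$\eta>0$. The blocks have bounded length, so $\sum_m\delta(m)=\infty$.
Iteration gives $\limsup_m\alpha_m\le\eta$, and hence $\alpha_m\to0$. As
$a_l\le e^{2\mu_lL_l}\alpha_{m-1}$ for $l\in I_m$, the system is ASMS.

Conversely, if $\sum_k\delta_k<\infty$, take the scalar system
$F_k=e^{-\delta_k}$, $G_k=H_k=0$, with $P_k=0$. It belongs to $\C(\Pi)$, and
its nonzero solutions do not tend to zero.
\end{IEEEproof}

\begin{corollary}\label{cor:pow}
Let $\Pi$ be a profile in which $L_k$, $\mu_k$, $1/\delta_k$, $1/\ep_k$, $p_k$
are bounded above and below by positive multiples of powers of $k+1$, with
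respective exponents
$\kappa_L,\kappa_\mu,\kappa_\delta,\kappa_\ep,\kappa_p\ge0$. Assume
$\kappa_L+\kappa_\mu+\kappa_\ep>0$. Every system in $\C(\Pi)$ is ASMS if and
only if
\[
2\kappa_L+2\kappa_\mu+\kappa_\delta+\kappa_\ep+\kappa_p<1 .
\]
\end{corollary}

\begin{IEEEproof}
Let $\kappa$ be the sum of the five exponents. Then $S_k$ has order
$k^{1-\kappa}$ if $\kappa<1$, and $S_k=O(\ln k)$ otherwise. The order of $D_k$
is $k^{\kappa_L+\kappa_\mu}$ if $\kappa_L+\kappa_\mu>0$, and $\ln k$
otherwise. Apply Theorem~\ref{thm:iff}(i).
\end{IEEEproof}

\begin{remark}\label{rem:single}
Suppose that only one sequence of the profile varies. If it is $L_k$, then
$S_k/D_k\ge ck/L_k^2$ for some $c>0$, so $L_k=o(\sqrt k)$ suffices. The same
argument applies to $\mu_k$. If it is $\ep_k$ and $k\ep_k\to\infty$, then
$S_k/\ln k\to\infty$ and $D_k=O(\ln k)$. By Corollary~\ref{cor:pow}, the
borderline orders $\sqrt k$ and $1/k$ do not suffice, although $S_k\to\infty$
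for them. In contrast, if $P_k\ge cI$ with $c>0$, then \eqref{estV} shows that
$S_k\to\infty$ is enough. The denominator in \eqref{crit} is thus due to the
absence of a lower bound on $P_k$.
\end{remark}

\begin{corollary}\label{cor:rate}
Let $\Pi$ be a constant profile with $p\ge6$. Let $\gamma^*$ be the supremum
of all $\gamma$ such that $E\|x_l\|^2=O(e^{-\gamma l})$ along every trajectory
of every system in $\C_1(\Pi)$. Then
\[
\frac16\cdot\frac{\delta\ep}{\mu Lp}\le\gamma^*
\le12\cdot\frac{\delta\ep}{\mu Lp}.
\]
\end{corollary}

\begin{IEEEproof}
The lower bound is \eqref{estX}. Let $\Pi'$ be $\Pi$ with $p$ replaced by
$p/6$, so that $\C_1(\Pi)=\C_6(\Pi')$. Apply Lemmas~\ref{lem:real} and
\ref{lem:reg} to a single infinite regular phase for $\Pi'$, with $K=6$ and
$m_0=0$. For $l\in I_m$ they give
$a_l\ge V_m/p\ge c\exp(-12\delta\ep l/(\mu Lp))$, with $c>0$ independent of
$l$.
\end{IEEEproof}

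\section{Exact Detectability without Periodicity}\label{sec:exact}

We now apply these results to the question raised in \cite[Section 3.2]{ZZC}.

\subsection{Exact Detectability}

By \cite[Lemmas 2.1 and 2.2]{ZZC}, there are deterministic matrices
$\Phi_{l,k}\ge0$ and $\OO_{l,k}\ge0$ with
\[
E\|x_l\|^2=E[x_k^T\Phi_{l,k}x_k],\qquad
\sum_{i=k}^lE\|y_i\|^2=E[x_k^T\OO_{l,k}x_k].
\]
For fixed $l-k$, they are fixed polynomial functions of the coefficients at
times $k,\dots,l$. Put $U_k^N=\ker\OO_{k+N,k}$ and
$U_k^\infty=\bigcap_NU_k^N$. These kernels decrease with $N$, so for each $k$
we have $U_k^\infty=U_k^N$ for all large $N$.

In this notation, the system is \emph{$\mathcal K^N$-exactly detectable} in
the sense of \cite{ZZC}, where $0\le N\le\infty$, if for each $k$ there are
$\beta\ge1$ and $\lambda\in(0,1)$ such that
\[
\xi^T\Phi_{l,k}\xi\le\beta\lambda^{l-k}\|\xi\|^2,\qquad \xi\in U_k^N,\ l\ge k .
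\]
We add the words \emph{with common constants} when $\beta,\lambda$ do not
depend on $k$. This is automatic for periodic systems, and also when all the
spaces $U_k^N$ are zero.

For finite $N$, let $\sigma_k^N$ be the least positive eigenvalue of
$\OO_{k+N,k}$, with $\sigma_k^N=1$ if that matrix is zero. The next lemma uses
the standard splitting into unobservable and observable parts.

\begin{lemma}\label{lem:split}
Let $N<\infty$ and $\eta\ge0$. If $\xi^T\Phi_{l,k}\xi\le\eta\|\xi\|^2$ on
$U_k^N$, then
\[
E\|x_l\|^2\le2\eta E\|x_k\|^2
+\frac{2\|\Phi_{l,k}\|}{\sigma_k^N}\sum_{i=k}^{k+N}E\|y_i\|^2 .
\]
\end{lemma}

\begin{IEEEproof}
Write $x=\xi+\zeta$ with $\xi\in U_k^N$ and $\zeta\perp U_k^N$. Then
$x^T\Phi_{l,k}x\le2\eta\|x\|^2+2\|\Phi_{l,k}\|\|\zeta\|^2$ and
$\sigma_k^N\|\zeta\|^2\le x^T\OO_{k+N,k}x$. Put $x=x_k$ and take expectations.
\end{IEEEproof}

\begin{proposition}\label{prop:prof}
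If system \eqref{sys} is $\mathcal K^\infty$-exactly detectable and
\eqref{gle} has a solution $P_k\ge0$, then it belongs to $\C_1(\Pi)$ for some
profile with $\delta_k=\frac12$.
\end{proposition}

\begin{IEEEproof}
Fix $k$. Choose $N$ with $U_k^N=U_k^\infty$, and $t\ge1$ with
$\beta\lambda^t\le\frac18$. Apply Lemma~\ref{lem:split} with $l=k+t$ and
$\eta=\frac18$. It shows that \eqref{detA} or \eqref{detB} holds at time $k$
with
\begin{equation}\label{param}
L_k=\max\{t,N+1\},\qquad\delta_k=\frac12,\qquad
\ep_k=\frac{\min\{1,\sigma_k^N\}}{8\max\{1,\|\Phi_{k+t,k}\|\}} .
\end{equation}
Increasing $L_k$ or decreasing $\ep_k$ preserves this alternative. We may
therefore pass to running maxima and minima. The sequences $\mu_k$ and $p_k$
are likewise obtained as running maxima.
\end{IEEEproof}

Thus Theorem~\ref{thm:est} applies to every such system. The next two theorems
give conditions under which it yields stability.

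\subsection{Lyapunov-Type Theorems for Exactly Detectable Systems}

\begin{theorem}[Lyapunov-Type Theorem]\label{thm:KN}
Let $F_k,G_k$ be bounded, let \eqref{sys} be $\mathcal K^N$-exactly detectable
with common constants for some finite $N$, and let \eqref{gle} have a bounded
solution $P_k\ge0$.
\begin{itemize}
\item[(i)] If $\inf_k\sigma_k^N>0$, the system is ESMS.
\item[(ii)] If $k\sigma_k^N\to\infty$, then $E\|x_l\|^2=O(l^{-A})$ along every
trajectory, for every $A>0$.
\end{itemize}
The condition in (ii) cannot be weakened to $\liminf_kk\sigma_k^N>0$. There is
a scalar system satisfying the hypotheses with $N=0$ and
$\sigma_k^0=H_k^2=1/(k+1)$, such that $\sup_kEx_k^2=\infty$ for $x_0\ne0$.
\end{theorem}

\begin{IEEEproof}
The argument leading to \eqref{param} now works with $N$ and $t$ independent
of $k$, and $\|\Phi_{k+t,k}\|$ is bounded. Hence the system lies in
$\C_1(\Pi)$, where $L,\delta,\mu,p$ are constant and
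\[
\ep_k=c\min\{1,\sigma_0^N,\dots,\sigma_k^N\}
\]
for some $c\in(0,1)$. Part (i) follows from \eqref{estX}. In (ii), each
$\sigma_j^N$ is positive and $j\sigma_j^N\to\infty$, so $k\ep_k\to\infty$.
Therefore $S_l/\ln l\to\infty$ and $1/\ep_l=O(l)$. Again \eqref{estX} gives
the claim.

For the example take $L=\mu=p=1$, $\delta=\frac12$ and $\ep_k=1/(k+1)$. Here
$S_k/D_k\to\frac12$. The proof of Theorem~\ref{thm:iff}(i) gives a scalar
system whose moments $a_k>0$ are unbounded and satisfy $a_{k+1}\le ea_k$ and
$v_k\le Ka_k$. By \eqref{sc2},
\[
\ep_{j+1}a_{j+1}\le\tfrac12\ep_ja_j+e(v_j-v_{j+1}).
\]
Summing over $k\le j<l$ gives
$\sum_{j=k}^l\ep_ja_j\le2(\ep_ka_k+ev_k)\le2(1+eK)a_k$. Keep $F_k,G_k$ and
replace $H_k$ by $\sqrt{\ep_k}$. Then
\[
P_k=\frac1{a_k}\sum_{j\ge k}\ep_ja_j
\]
is a bounded positive solution of the new GLE. All the spaces $U_k^0$ are
zero, and the state equation is unchanged.
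\end{IEEEproof}

Call $c_k=(F_k,G_k,H_k)$ \emph{uniformly recurrent} if it is bounded and, for
every $\eta>0$ and $N\ge0$, the set
\[
\{\tau\ge0:\ \|c_{\tau+i}-c_i\|\le\eta\ \text{ for }0\le i\le N\}
\]
is infinite and has bounded gaps. Periodic and almost periodic sequences have
this property. Obtaining uniformity from compactness and recurrence is a
classical idea in deterministic controllability theory; see Artstein
\cite{Art} and Johnson and Nerurkar \cite{JN}. We apply it to a Gramian of
maximal rank.

\begin{theorem}[Lyapunov-Type Theorem]\label{thm:rec}
Let \eqref{sys} have uniformly recurrent coefficients and be
$\mathcal K^\infty$-exactly detectable with common constants. If \eqref{gle}
has a solution $P_k\ge0$, the system is ASMS. If it has a bounded solution
$P_k\ge0$, the system is ESMS.
\end{theorem}

\begin{IEEEproof}
Let $\nu=\min_k\dim U_k^\infty$, attained at $k_0$. If $\nu=n$, the system is
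ESMS by hypothesis. Otherwise choose $N$ with $U_{k_0}^N=U_{k_0}^\infty$, and
put $\sigma=\sigma_{k_0}^N/2$. Let $J$ be the set of $j$ for which
$\OO_{j+N,j}$ has at least $n-\nu$ eigenvalues not less than $\sigma$. By
uniform recurrence and continuity of eigenvalues, there is an integer $g$ such
that every interval $[k,k+g]$, $k\ge0$, meets $J$.

For $j\in J$ we have $U_j^\infty\subset U_j^N$ and
$\dim U_j^N\le\nu\le\dim U_j^\infty$. Hence $U_j^N=U_j^\infty$, the Gramian
has rank $n-\nu$, and $\sigma_j^N\ge\sigma$.

Choose $M\ge1$ with $F_k^TF_k+G_k^TG_k\le MI$ for all $k$, and an integer
$t>g$ with $\beta\lambda^{t-g}M^g\le\frac18$. Given $k$, pick
$j\in J\cap[k,k+g]$. Lemma~\ref{lem:split} at time $j$, with $l=k+t$, together
with $E\|x_j\|^2\le M^gE\|x_k\|^2$, gives
\[
E\|x_{k+t}\|^2\le\frac14E\|x_k\|^2
+\frac{2M^t}\sigma\sum_{i=k}^{k+g+N}E\|y_i\|^2 .
\]
So the system is $(L,\delta,\ep)$-detectable with the constants
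$L=\max\{t,g+N+1\}$, $\delta=\frac12$ and $\ep=\min\{1,\sigma/(8M^t)\}$. Take
$\mu=\max\{1,\ln M\}$ and $p_k=\max\{1,\|P_0\|,\dots,\|P_k\|\}$. The first
conclusion follows from Theorem~\ref{thm:iff}(ii), and the second from
\eqref{estX}.
\end{IEEEproof}

\begin{remark}
Suppose that the coefficients are periodic and $P_k\ge0$ solves \eqref{gle}.
Then $\OO_{l,k}\le P_k$, and $\lim_{l\to\infty}\OO_{l,k}$ is a periodic, hence
bounded, solution. Theorem~\ref{thm:rec} therefore contains
\cite[Theorems 3.2.1 and 3.2.2]{ZZC}, without their conditions on the
definiteness or the kernels of $P_k$. We claim no novelty for the periodic
case, for which see \cite{DA}.
\end{remark}

\section{Additional Comments}\label{sec:com}

\begin{itemize}
\item[(i)] Theorem~\ref{thm:iff} characterizes the monotone bounds that
guarantee stability. An individual system may be stable although its profile
violates \eqref{crit}. Nonmonotone bounds can be replaced by their monotone
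envelopes, but the resulting condition is then only sufficient.

\item[(ii)] The proof of Theorem~\ref{thm:est} uses only \eqref{sc1} and
\eqref{sc2} along one trajectory. It therefore remains valid when the equality
in \eqref{gle} is replaced by $\ge$, and its constants do not depend on $n$.

\item[(iii)] The systems of Lemma~\ref{lem:real} may be taken with $G_k=0$ or
with $F_k=0$. On silent blocks they satisfy \eqref{detA} at the prescribed
time $i=L_k$. Hence Theorem~\ref{thm:iff}(i) is unchanged if one considers
only deterministic systems, or replaces the minimum in \eqref{detA} by the
value at $i=L_k$.

\item[(iv)] It was conjectured in \cite[Remark 3.1.2]{ZZC} that uniform
detectability implies $\mathcal K^N$-exact detectability for some finite $N$.
This is false. Take
\[
F_k=\begin{bmatrix}1/2&0\\ \chi_k&2\end{bmatrix},\qquad G_k=0,\qquad
H_k=\begin{bmatrix}0&1\end{bmatrix},
\]
where $\chi_k=1$ if $k$ is a square and $\chi_k=0$ otherwise. Since
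$\|x_{k+1}\|^2\le\frac14\|x_k\|^2+y_{k+1}^2$, the system is uniformly
detectable with $s=t=1$, $d^2=\frac12$ and $b^2=\frac14$. Given $N$, choose
$k$ such that $[k,k+N]$ contains no square. Then $(1,0)^T\in U_k^N$. After the
next square, the second component of its trajectory is positive and at least
doubles at every step.
\end{itemize}

\section{Conclusion}\label{sec:con}

We have replaced the five constants in the Lyapunov theorem under uniform
detectability by monotone sequences, and determined exactly which sequences
guarantee asymptotic stability in mean square. When $D_k$ is unbounded, the
accumulated dissipation $S_k$ must outgrow $D_k$, which measures how large an
excursion of the state a small amount of output can conceal. For constant
bounds with $p\ge6$, the same argument determines the worst decay rate up to
an absolute factor. For bounded coefficients and exact detectability with
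common constants, it gives Lyapunov-type theorems in which periodicity is
replaced by a Gramian bound or by uniform recurrence.

\end{document}
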